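# A short convergence proof for a Newton method for convex optimization problems with singular Hessian matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Huang introduced a regularized Newton method for twice continuously differentiable convex functions. They proved that the gradient norms have lower limit zero, assuming bounded iterates, bounded Hessian matrices, function values bounded below and a lower estimate for the step sizes. We give a shorter, self-contained proof under their hypotheses. It rests on one identity: the slope along the search direction is a negative multiple of the squared length of the ordinary regularized Newton step. The proof uses no inverse matrices or eigenvalue estimates, and it shows that the whole sequence of gradients tends to zero. We also show that boundedness of the iterates implies the other three hypotheses.

**Keywords:** convex optimization; regularized Newton method; nonmonotone line search; global convergence

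**Mathematics Subject Classification:** 49M15, 90C25

## 1. Introduction

Let $f:R^n\to R$ be convex and twice continuously differentiable. The problem of interest is

$$\min_{x\in R^n} f(x). \tag{1.1}$$

For an iterate $x_k$ we write $g_k=\nabla f(x_k)$ and $G_k=\nabla^2f(x_k)$. The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm.

Since $G_k$ may be singular, regularized Newton methods choose $\mu_k>0$ and compute a step $d_k$ from $(G_k+\mu_kI)d_k=-g_k$. Li et al. [1] took $\mu_k$ proportional to $\|g_k\|$, and Polyak [2] took $\mu_k=\|g_k\|$. Fan and Yuan [3] corrected $d_k$ by solving a second system with the same matrix. Wang and Huang [4] also solve a second system, and they run a nonmonotone Armijo search along its solution $\bar d_k$.

The main result of Wang and Huang [4, Theorem 3.1] states that $\liminf_{k\to\infty}\|g_k\|=0$ if $\{x_k\}$ is bounded, $\|G_k\|\le m_G$, $\{f(x_k)\}$ is bounded below and, for some $c>0$, the step sizes satisfy

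$$\alpha_k\ge\min\left\{1,\;c\left(\frac{\mu_k}{m_G+\mu_k}\right)^2\right\},\qquad k\ge0. \tag{1.2}$$

Their proof begins with an induction on the reference values of the line search. It then bounds $-g_k^{\mathrm T}\bar d_k$ from below through the eigenvalues of $(G_k+\mu_kI)^{-2}$. Finally, it deduces the convergence of the series $\sum_k\mu_k^4\|g_k\|^2/(m_G+\mu_k)^4$ and argues by contradiction.

Zhang and Hager [5] and Grapiglia and Sachs [6] gave general analyses of nonmonotone line searches. They assume a Lipschitz continuous gradient and directions $p_k$ with

$$-g_k^{\mathrm T}p_k\ge c_1\|g_k\|^2,\qquad \|p_k\|\le c_2\|g_k\|, \tag{1.3}$$

where $c_1,c_2>0$. For $p_k=\bar d_k$, the ratio $-g_k^{\mathrm T}p_k/\|g_k\|^2$ can tend to zero with $\mu_k$. To apply these results, one would first have to verify (1.3) inside a proof by contradiction, using estimates like those of [4].

In this paper, we measure the decrease by the intermediate vector $d_k$ instead of $g_k$. The slope is then given exactly by the identity (2.3) below, and the theorem of [4] follows in a few lines. The remaining ingredients are known. The use of an averaged reference value as a merit function comes from Zhang and Hager [5], and the form needed here appears in De Marchi [7, Lemma 4.2]. Deducing $g_k\to0$ from $d_k\to0$ and the Newton equation is standard; see, for example, Phat and Tran [8, Theorem 2.5]. The identity itself is an analogue, for two successive systems, of the usual formula for the Newton decrement [9, Section 9.5.1]. We cite these works for credit only and use no result from them or from [4].

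Section 2 recalls the method and derives the identity. Section 3 proves the theorem and then shows that three of its hypotheses follow from the fourth. Section 4 compares the proof with the original one.

## 2. The algorithm

Suppose that $g_k\ne0$ and $\mu_k>0$. By convexity $G_k$ is positive semidefinite, so for a fixed $\nu>0$ the systems

$$(G_k+\mu_kI)d_k=-g_k, \tag{2.1}$$

$$(G_k+\mu_kI)\bar d_k=\nu\mu_k^2d_k \tag{2.2}$$

have unique solutions, and $d_k\neq0$. Their common matrix is symmetric. Using first (2.1) and then (2.2), we obtain

$$-g_k^{\mathrm T}\bar d_k=d_k^{\mathrm T}(G_k+\mu_kI)\bar d_k=\nu\|\mu_kd_k\|^2>0. \tag{2.3}$$

The method can now be stated.

**Algorithm 2.1** (Wang and Huang [4])

**step 0:** Choose $x_0\in R^n$, $\nu>0$, $\sigma_0\ge\sigma_{\min}>0$, $\delta,\tau\in(0,1]$, $\beta,\eta\in(0,1)$, $0<\gamma_1<1<\gamma_2$ and $0<\eta_1<\eta_2\le1$. Put $q_0=f(x_0)$ and $k=0$.

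**step 1:** Stop if $g_k=0$. Otherwise put $\mu_k=\sigma_k\|g_k\|^\delta$ and solve (2.1) and (2.2).

**step 2:** Let $\alpha_k$ be the first number $t$ in the list $1,\beta,\beta^2,\dots$ for which

$$f(x_k+t\bar d_k)\le q_k+\eta t\,g_k^{\mathrm T}\bar d_k. \tag{2.4}$$

Put $x_{k+1}=x_k+\alpha_k\bar d_k$ and

$$q_{k+1}=\tau f(x_{k+1})+(1-\tau)q_k. \tag{2.5}$$

**step 3:** Put

$$\sigma_{k+1}=\begin{cases}\max\{\sigma_{\min},\gamma_1\sigma_k\}, & \alpha_k\ge\eta_2,\\ \sigma_k, & \eta_1\le\alpha_k<\eta_2,\\ \gamma_2\sigma_k, & \alpha_k<\eta_1.\end{cases}$$

Increase $k$ by one and return to step 1.

The algorithm is well defined. Indeed, $q_0=f(x_0)$, and every accepted step gives $f(x_{k+1})\le q_k$, hence $f(x_{k+1})\le q_{k+1}$ by (2.5). Thus each line search starts with $f(x_k)\le q_k$ and $g_k^{\mathrm T}\bar d_k<0$, so (2.4) holds for all small $t>0$. From step 3 we need only that $\sigma_k\ge\sigma_{\min}$ for all $k$.

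## 3. Convergence analysis

If the algorithm stops, it has found a solution of (1.1). Throughout this section we therefore suppose that it generates an infinite sequence $\{x_k\}$. The two assumptions made in [4] are the following.

**Assumption 3.1.** The iterates $x_k$ lie in a compact subset of $R^n$.

**Assumption 3.2.** There is $m_G>0$ such that $\|G_k\|\le m_G$ for all $k$.

The next statement contains [4, Theorem 3.1]. It omits Assumption 3.1 and has a limit in place of the lower limit.

**Theorem 3.1.** *Let Assumption 3.2 hold, let $\{f(x_k)\}$ be bounded below, and let (1.2) hold for some $c>0$. Then*

$$\lim_{k\to\infty}\|g_k\|=0.$$

*Proof.* By (2.5), (2.4) and (2.3),

$$q_k-q_{k+1}=\tau\,[q_k-f(x_{k+1})]\ge\tau\eta\nu\,\alpha_k\|\mu_kd_k\|^2. \tag{3.1}$$

So $\{q_k\}$ decreases. It is bounded below, because $q_k$ is a convex combination of $f(x_0),\dots,f(x_k)$. Hence it converges, and (3.1) gives $\alpha_k\|\mu_kd_k\|^2\to0$.

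Suppose that $\|g_k\|\ge\epsilon>0$ along a subsequence. Along it we have $\mu_k\ge\sigma_{\min}\epsilon^\delta$, so (1.2), whose right side is nondecreasing in $\mu_k$, keeps $\alpha_k$ bounded away from zero. Therefore, along this subsequence, $\mu_kd_k\to0$, and then also $d_k\to0$. Now (2.1) and Assumption 3.2 give

$$g_k=-G_kd_k-\mu_kd_k\to0,$$

a contradiction. □

This completes the proof of the theorem of Wang and Huang. Condition (1.2) is a hypothesis of that theorem, which they justify separately for globally Lipschitz continuous gradients [4, Lemma 3.4]. As a supplement, we combine (2.3) with the classical backtracking argument to obtain a better bound from Assumption 3.1 alone.

**Corollary 3.1.** *Let Assumption 3.1 hold. Then $\inf_k\alpha_k>0$, all hypotheses of Theorem 3.1 are satisfied, and $\lim_{k\to\infty}\|g_k\|=0$.*

*Proof.* By continuity, $\{f(x_k)\}$, $\{g_k\}$ and $\{G_k\}$ are bounded. It remains to bound the step sizes.

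Since $G_k$ is positive semidefinite, $\mu_k\|v\|\le\|(G_k+\mu_kI)v\|$ for every $v\in R^n$. Applying this to (2.2) and (2.1), we get

$$\|\bar d_k\|\le\nu\|\mu_kd_k\|\le\nu\|g_k\|. \tag{3.2}$$

Thus all segments $[x_k,x_k+\bar d_k]$ lie in one closed ball. Choose $L>0$ with $\|\nabla^2f\|\le L$ on this ball. By (3.2) and (2.3), $\|\bar d_k\|^2\le-\nu g_k^{\mathrm T}\bar d_k$. For $0<t\le1$, Taylor's formula and $f(x_k)\le q_k$ then give

$$f(x_k+t\bar d_k)\le f(x_k)+t\,g_k^{\mathrm T}\bar d_k+\frac{Lt^2}{2}\|\bar d_k\|^2\le q_k+\left(1-\frac{\nu Lt}{2}\right)t\,g_k^{\mathrm T}\bar d_k.$$

So every trial value $t\le2(1-\eta)/(\nu L)$ satisfies (2.4). Either $\alpha_k=1$ or the trial value $\alpha_k/\beta$ was rejected, and hence

$$\alpha_k\ge\min\{1,c\},\qquad c=\frac{2\beta(1-\eta)}{\nu L}. \tag{3.3}$$

This implies (1.2), and Theorem 3.1 applies. □

## 4. Concluding remarks

We have proved the convergence theorem of [4], under its own hypotheses, from the identity (2.3), the inequality (3.1) and a passage to the limit in (2.1). The identity replaces the formula for $\bar d_k$ in terms of a squared inverse and the eigenvalue estimates of [4, Lemma 3.2]. The induction of [4, Lemma 3.1] is not needed for convergence, since an average of numbers with a common lower bound has that lower bound. The weighted series is not needed either, since (2.1) already expresses $g_k$ through $d_k$. The full limit in Theorem 3.1 could also be extracted from that series, so the main gain is the simpler argument.

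The same identity removes the factor $\mu_k^2/(m_G+\mu_k)^2$ from the step size estimate. When the iterates are bounded, the step sizes stay bounded away from zero and the gradients tend to zero with no further hypothesis. The algorithm is unchanged, and numerical results for it can be found in [4, Section 4].

## Use of AI tools declaration

This article, including its proofs, was written by an AI system.
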